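\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\An}{\mathbf{an}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Minimum Markovian States Are Minimum Cuts:\\ Optimal State Construction from Causal Graphs with Hidden Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

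\begin{abstract}
A reinforcement learning (RL) agent needs a state that is Markovian and that determines the optimal action. Xu, Maasch and Gan recently built such a state from a time series causal graph without hidden variables, aiming for one from which no variable can be deleted. A stronger question remains: \emph{how few states can any valid representation of the history have?} We answer it for every time series causal graph, allowing hidden variables and delayed actions. We give a two-part graphical criterion that is necessary and sufficient for a selection of variables to be valid. We then show that one minimum cut per time step yields a valid selection that is smallest at all time steps simultaneously. For almost all transition probabilities, no function of the history that is valid for all payoffs has fewer states at any step, even if it is tailored to those probabilities. When the action sets are large enough, a single payoff forces the same bound. Our state space can be exponentially smaller than that of the earlier construction, and than anything obtained from it by deleting variables. The lower bound rests on a strengthening of the completeness of d-separation: in a generic discrete Bayesian network, an event makes two sets of variables independent only if it fixes the values of a set that separates them.
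\end{abstract}

\section{Introduction}
Most guarantees in RL are stated for a Markov decision process (MDP) and deteriorate as its number of states grows \citep{sutton}. Applications rarely supply the states. They supply a stream of measurements, from which the designer must decide what to keep. The common choices are to stack recent observations \citep{mnih} or to learn an encoder of the history. Neither says how small an exact state can be.

\citet{xu} proposed reading the state off a longitudinal causal directed acyclic graph (DAG). They call a sequence of sets of observed variables \emph{valid} if it is Markovian and preserves the optimal actions. Their Theorem~4.1 states a criterion for validity with four conditions. Their Theorem~4.2 states that a backward construction returns a valid state with no valid proper subset. They assume that there are no latent confounders and that an action has no direct effect beyond the next step.

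This notion of minimality compares a state only with its own subsets. A different choice of variables might do better, and so might an encoder that merges values or keeps different variables in different contexts. We therefore ask: \emph{what is the least number of states of any valid function of the history, and can it be attained efficiently?} We show that for generic dynamics it is the value of a minimum vertex cut in a moral graph, and that a plain selection of variables attains it at every time step at once. The graph may contain arbitrary hidden variables.

\textbf{Contributions \;} We prove three results.
\begin{enumerate}[leftmargin=*]
\item \textit{An exact criterion with hidden variables.} A selection is valid in every model if and only if it contains certain \emph{cores} and separates its own past from its own future (Theorem~\ref{thm:criterion}). This also corrects the earlier criterion, which as stated is neither necessary nor sufficient (Section~\ref{sec:examples}).
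\item \textit{A state that is minimum at every step.} Algorithm~\ref{alg:cut} uses $T+1$ minimum cuts to find a valid selection that is no larger, at any time, than any other (Theorem~\ref{thm:minimum}, part 1). On a family of fully observed graphs it has $4$ states per step where the backward construction has $2^{2m+1}$.
\item \textit{Optimality among all encoders.} For almost all dynamics, no function of the history that is valid for all payoffs has fewer states at any time (part 2). With large action sets this remains true for an encoder designed for one suitable payoff (part 3).
\end{enumerate}

\section{Related Works}

\textbf{States from Causal Graphs}\;\; The closest work is \citet{xu}, whose problem and notion of validity we adopt. \citet{gao} use a causal DAG to build Markov states for bagged decision times, under causal sufficiency. \citet{ma} select a minimal sufficient subset of the coordinates of a given MDP from data.

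\textbf{State Abstraction}\;\; Bisimulation \citep{givan} and information states \citep{subramanian} require the state to predict the reward and its own successor as well as the full state or history does. A coarsest such abstraction can be found by partition refinement on a given model. \citet{zhang} carry this out, with memory lower bounds, for hidden modes that evolve by permutations. Validity asks less, because the state need only be Markovian with respect to \emph{its own} past; \citet{allen} also study Markov abstractions weaker than bisimulation. Under this weaker requirement there can be several incomparable minimal states, and we determine the smallest size from the graph and the alphabet sizes alone.

\textbf{Influence Diagrams}\;\; \citet{shachter}, \citet{nielsen} and \citet{limid} give graphical rules for the observations on which an optimal decision can depend, and \citet{merwijk} prove a complete criterion for value of information. Our cores are a version of the required sets of Nielsen and Jensen, arranged as bucket elimination \citep{dechter}. We claim no novelty for them or for the associated decomposition of the $Q$-function. What we add is a stronger converse (Lemma~\ref{lem:reveal}): under any one generic choice of dynamics, optimal actions distinguish every pair of values of a core.

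\textbf{Separators}\;\; Minimum d-separating sets can be found by network flow \citep{acid}. For inference in dynamic Bayesian networks, \citet{bilmes} search for a smallest interface between past and future, and \citet{chopin} find one by a minimum cut. We borrow this use of cuts, and we nest the cuts by the usual lattice argument \citep{topkis}. These works compare sets of nodes with one another. To compare a set of nodes with arbitrary functions, we extend the generic completeness of d-separation \citep{meek} from conditioning on variables to conditioning on arbitrary events (Lemma~\ref{lem:event}).

\section{Preliminaries}\label{sec:prelim}

\textbf{Time Series Causal Models \;} We work with a finite horizon $T$ and do not assume stationarity.

\begin{definition}[Full time graph with hidden variables]
A \emph{full time graph} is a finite DAG $\mathcal G$ whose node set $\V$ is arranged in blocks
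\[
\V_0,\ A_0,\ \V_1,\ A_1,\ \dots,\ A_T,\ \V_{T+1},
\]
with no edge into an earlier block. The \emph{actions} $A_t$ have no parents, since the agent sets them. The other nodes are \emph{chance nodes}, each observed or hidden. The \emph{reward} $R_t$ is an observed node of $\V_{t+1}$. The \emph{history} $H_t$ consists of $A_0,\dots,A_{t-1}$ and the observed nodes of $\V_0,\dots,\V_t$.
\end{definition}

Edges may have any lag, and rewards may have children. Each node $v$ has a finite alphabet $\Omega_v\supseteq\{0,1\}$, and $\Omega_B=\prod_{v\in B}\Omega_v$. We use the same letter for a set of nodes and for its random vector.

A \emph{model} consists of dynamics and payoffs. The \emph{dynamics} $\theta$ give each chance node a strictly positive probability table $\theta_v(x_v\mid x_{\mathbf{pa}(v)})$. The \emph{payoffs} are functions $r_t:\Omega_{R_t}\to\mathbb R$ and $c_t:\Omega_{A_t}\to\mathbb R$, and step $t$ pays $r_t(R_t)+c_t(A_t)$. The second summand allows for action costs. For rewards of the form $r(\mathbf X_t,A_t)$, as in \citet{xu}, it is simply part of the reward.

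Let $\PP$ be the joint law when the actions are independent and uniform, so that $A_t\ind H_t$. Conditioning on $(h,a)$ means conditioning on $H_t=h$ and $A_t=a$. The optimal values given the full history satisfy $V^*_{T+1}=0$ and
\[
Q^*_t(h,a)=c_t(a)+\EE\bigl[r_t(R_t)+V^*_{t+1}(H_{t+1})\mid h,a\bigr],\qquad V_t^*(h)=\max_aQ_t^*(h,a).
\]

The \emph{free coordinates} of $\theta$ are the table entries with $x_v\ne0$. We call $\theta$ \emph{generic} if they are algebraically independent over $\mathbb Q$. Lebesgue almost every $\theta$ is generic. A rational function with rational coefficients that vanishes at a generic $\theta$ vanishes identically.

\textbf{Separation \;} Let $\An(B)$ be the set of ancestors of $B$, including $B$. The \emph{family} of a node consists of the node and its parents. The moral graph $\M(B)$ is the undirected graph on $\An(B)$ in which two nodes are adjacent when both lie in the family of some node of $\An(B)$. A set $C$ \emph{separates} $I$ from $J$ if it meets every path from $I$ to $J$. The sets may overlap, and paths with one node count. We use the global Markov property \citep{lauritzen}, valid for every law that factorizes over the DAG:
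\begin{equation}\label{eq:global}
C\text{ separates }I\text{ from }J\text{ in }\M(I\cup J\cup C)\quad\Longrightarrow\quad I\ind J\mid C .
\end{equation}

\textbf{Valid States \;} An \emph{encoder} is a sequence $Z=(Z_0,\dots,Z_T)$ in which $Z_t$ is an arbitrary function of $H_t$. We take $Z_{T+1}$ to be constant. A \emph{selection} is an encoder given by sets of nodes $S_t\subseteq H_t$.

Conventions differ on whether the Markov property covers rewards. To treat them together, we fix any set $\mathbf Y$ of \emph{tracked} rewards and put $Y_t=\mathbf Y\cap\{R_t\}$. \citet{xu} track none, and \citet{sutton} track all.

\begin{definition}[Validity, after \citealp{xu}]\label{def:valid}
An encoder is \emph{valid} in a model if it has both of these properties at every $t\le T$.
\begin{enumerate}[leftmargin=*]
\item \textbf{Markov property.} $(Z_{t+1},Y_t)\ind(Z_{<t},A_{<t},Y_{<t})\mid Z_t,A_t$.
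\item \textbf{Optimality preservation.} The set $\arg\max_aQ^*_t(H_t,a)$ is a function of $Z_t$.
\end{enumerate}
\end{definition}

Under the Markov property, the law of $(Z,A,Y)$ is $\PP(z_0)\prod_t\PP(a_t)\PP(z_{t+1},y_t\mid z_t,a_t)$. Hence
\begin{equation}\label{eq:markov}
(Z_{\le t},A_{<t},Y_{<t})\ind(Z_{\ge t},A_{\ge t},Y_{\ge t})\mid Z_t\qquad\text{for all }t .
\end{equation}
Conversely, \eqref{eq:markov} gives the Markov property after conditioning also on $A_t$.

\citet{xu} phrase optimality through the $Q$-function of the induced MDP,
\[
\bar Q_t(z,a)=c_t(a)+\EE\bigl[r_t(R_t)+\bar V_{t+1}(Z_{t+1})\mid Z_t=z,A_t=a\bigr],\quad \bar V_t=\max_a\bar Q_t,\quad \bar V_{T+1}=0,
\]
and ask that $\bar Q_t$ and $Q^*_t$ have the same maximizers. This implies our condition, so our lower bounds apply to their definition. The last sentence of Theorem~\ref{thm:criterion} shows that our states meet their condition as well.

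\section{Minimum Markovian States}\label{sec:main}
Section~\ref{sec:criterion} characterizes the valid selections. Section~\ref{sec:cut} constructs a smallest one and compares it with all encoders. All proofs are in Appendix~\ref{app:proofs}.

\subsection{A Graphical Criterion with Hidden Variables}\label{sec:criterion}
For a set of nodes $B$, let $\ell(B)$ be the largest $t$ with $A_t\in\An(B)$, or $-1$ if there is none. The \emph{boundary} $\partial_tB$ is the set of $v\in H_t$ for which $\M(B\cup H_t)$ has a path from $B$ to $v$ whose only node in $H_t$ is $v$. In particular, $B\cap H_t\subseteq\partial_tB$.

\begin{definition}[Cores]\label{def:core}
For $t=T,\dots,0$, the \emph{bucket} $\B_t$ lists those sets among $\{R_u\}$ ($u\ge t$) and $K_u$ ($u>t$) for which $\ell=t$. Equal sets of different origin are listed separately. The \emph{core} at time $t$ is
\[
K_t=\bigcup_{B\in\B_t}\partial_tB .
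\]
\end{definition}

Each reward, and the information needed by each later decision, is thus assigned to the last action that can influence it. The core collects the observations that bear on what is assigned to $A_t$. For a selection $S$, define its past, its future and its moral graph by
\[
I_t(S)=S_{\le t}\cup A_{<t}\cup Y_{<t},\qquad J_t(S)=S_{\ge t}\cup A_{\ge t}\cup Y_{\ge t},\qquad \M_S=\M\bigl(I_t(S)\cup J_t(S)\bigr).
\]
The graph $\M_S$ does not depend on $t$, and $I_t(S)\subseteq H_t$.

\begin{theorem}[Graphical criterion]\label{thm:criterion}
Fix a full time graph, its alphabets and the tracked rewards. For a selection $S$, the following are equivalent.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $S$ is valid in every model.
\item For some generic dynamics, $S$ is valid for all payoffs.
\item For every $t$, two conditions hold:
\begin{enumerate}[label=\arabic*.]
\item \textbf{Core inclusion.} $K_t\subseteq S_t$.
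\item \textbf{Separation.} $S_t$ separates $I_t(S)$ from $J_t(S)$ in $\M_S$.
\end{enumerate}
\end{enumerate}
If these hold and every untracked reward $R_u$ is a child of $A_u$, then $\bar Q_t(h_{S_t},a)-Q_t^*(h,a)$ does not depend on $a$.
\end{theorem}

Core inclusion ensures that the state determines the optimal actions, and separation ensures that it is Markovian. Neither condition mentions the alphabets, so every failure of the criterion already occurs with binary variables and two actions.

\subsection{From Minimum Cuts to Minimum States}\label{sec:cut}
The cores form a selection $K$, which need not be Markovian. A \emph{$t$-cut} is a subset of $H_t$ that separates $I_t(K)$ from $J_t(K)$ in $\M_K$. The set $I_t(K)$ is one, and every $t$-cut contains $K_t$. Put
\[
\kappa_t=\min\bigl\{\,|\Omega_C| : C\text{ is a $t$-cut}\,\bigr\}.
\]
Cuts chosen independently at different times may cross, and then they need not form a Markov process. Algorithm~\ref{alg:cut} uncrosses them without increasing any of their weights.

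\begin{algorithm}[ht]
\caption{State Construction by Nested Minimum Cuts}\label{alg:cut}
\begin{algorithmic}[1]
\REQUIRE Full time graph $\mathcal G$; tracked rewards $\mathbf Y$; node weights $w>0$
\STATE Compute the cores $K_T,\dots,K_0$ and the graph $\M_K$
\FOR{$t=T,\dots,0$}
\STATE Find a $t$-cut $C$ minimizing $w(C)=\sum_{v\in C}w(v)$
\STATE Label $\M_K$ by $\lambda_t=0$ on $C$, $\lambda_t=-1$ on the components of $\M_K-C$ that meet $I_t(K)$, and $\lambda_t=1$ elsewhere
\STATE If $t<T$, replace $\lambda_t$ by the pointwise maximum of $\lambda_t$ and $\lambda_{t+1}$
\STATE $S^*_t\gets\{v:\lambda_t(v)=0\}$
\ENDFOR
\STATE \textbf{Output:} $S^*=(S_0^*,\dots,S_T^*)$
\end{algorithmic}
\end{algorithm}

The algorithm performs $O(T+1)$ moralizations and graph searches, and $T+1$ minimum vertex cut computations in which nodes outside $H_t$ have infinite capacity. It therefore uses a number of arithmetic operations polynomial in $|\V|$.

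\begin{theorem}[Minimum state space]\label{thm:minimum}
Fix a full time graph, its alphabets and the tracked rewards.
\begin{enumerate}[leftmargin=*]
\item \textbf{Construction.} The output $S^*$ of Algorithm~\ref{alg:cut} is valid in every model. For every selection $S$ that is valid in every model, $w(S^*_t)\le w(S_t)$ for all $t$. With $w(v)=\log|\Omega_v|$, each $S_t^*$ takes exactly $\kappa_t$ values.
\item \textbf{Optimality among all encoders.} Let $\theta$ be generic. Let $Z$ be any encoder, possibly depending on $\theta$, that is valid under $\theta$ for all payoffs. Then, for every $t$, each value of $Z_t$ fixes all the variables of some $t$-cut, and $Z_t$ takes at least $\kappa_t$ values.
\item \textbf{A single payoff.} Let $\theta$ be generic and suppose $|\Omega_{A_t}|\ge|\Omega_{K_t}|$ for all $t$. Then there is a nonempty open set of payoffs such that the conclusion of part 2 holds for every encoder that is valid under $\theta$ for any one of them.
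\end{enumerate}
\end{theorem}

The lower bound has two steps. First, the optimal actions reveal the cores, so $Z_t$ must determine $K_t$ (Lemma~\ref{lem:reveal}). The Markov property then makes past and future cores independent on every event $\{Z_t=z\}$. Second, for generic dynamics such an event must fix a cut (Lemma~\ref{lem:event}). The cut may vary with $z$, but in each case the event contains at most a fraction $1/\kappa_t$ of the histories.

\begin{remark}[The hypotheses cannot be dropped]
If every table ignores its parents, a constant encoder is valid for all payoffs with $\mathbf Y=\emptyset$. Some dynamics must therefore be excluded. Next take $T=0$, two actions, and a reward whose parents are $A_0$ and $m$ observed bits. Then $\kappa_0=2^m$, but for each fixed payoff the set of optimal actions is a valid encoder with at most three values. So part 3 needs a condition on the action sets. Ours can be met on every graph, because $K_t$ contains only actions earlier than $A_t$.
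\end{remark}

\begin{remark}[Forbidden variables]
\citet{xu} keep actions and rewards out of the state. To forbid any set of nodes, give each of them a weight exceeding the total weight of the permitted nodes. By part 1, $S^*$ avoids the forbidden nodes exactly when some selection valid in every model does, and it is then minimum among such selections.
\end{remark}

When every action can influence the next core, the cores are already the answer.

\begin{corollary}[When the cores suffice]\label{cor:core}
Let $\mathbf Y=\emptyset$ and suppose $A_t\in\An(K_{t+1})$ for all $t<T$. Then $S^*=K$, and every encoder in part 2 or 3 of Theorem~\ref{thm:minimum} determines $S^*_t$ at time $t$. Suppose also that no node is hidden, rewards have no children, $A_t\in\mathbf{pa}(R_t)\subseteq H_t\cup\{A_t\}$, and all children of $A_t$ lie in $\V_{t+1}$. Then $K$ is the output of the backward construction of \citet{xu}.
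\end{corollary}

On these graphs, their minimality theorem is thus strengthened from subsets of one selection to all functions of the history.

\section{Examples}\label{sec:examples}
In this section $\mathbf Y=\emptyset$, all variables are binary, and $A_t\to R_t$ for every $t$.

\textbf{An Exponential Gap \;} Take observed variables $X_t,M_t$ and $P_t=\{P_t^1,\dots,P_t^m\}$, with edges
\[
X_t\to R_t,\qquad X_t\to M_t\to P_t^i\to X_{t+2}\quad(1\le i\le m).
\]
The cores are $K_t=\{X_t\}$. Let $1\le t\le T-2$. A $t$-cut must contain $X_t$ and block the paths from $X_{t-1}$ to $X_{t+1}$. Theorem~\ref{thm:criterion} gives the following valid states.
\begin{center}
\begin{tabular}{lll}
\hline
Construction & State at time $t$ & Number of states\\
\hline
Backward construction of \citet{xu} & $\{X_t\}\cup P_{t-1}\cup P_t$ & $2^{2m+1}$\\
Its smallest valid subset & $\{X_t\}\cup P_{t-1}$ & $2^{m+1}$\\
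Minimum cut & $\{X_t,M_{t-1}\}$ & $4$\\
\hline
\end{tabular}
\end{center}
The second row shows that their Theorem~4.2 needs an additional hypothesis, such as that of Corollary~\ref{cor:core}. Their argument lets the action influence the next state, which this graph does not allow. The third row omits the parents of $X_{t+1}$, so the second condition of their Theorem~4.1 is not necessary.

\textbf{A Long Path \;} Let $T=2$, with further edges $X^1_0\to X_0^2\to X_0^3\to X_0^4$ only. Take $S_0=\{X^4_0\}$, $S_1=\emptyset$ and $S_2=\{X_0^1\}$. Their first, second and fourth conditions hold trivially. Their third inspects only the families that meet the maximal clique $\{X_0^1,X_0^2\}$, and none of these contains $X_0^4$, so it holds too. Yet $S_2$ generically depends on $S_0$ given $S_1$. Our separation condition fails at $t=1$.

\textbf{A Hidden Confounder \;} Let $X_t\to R_t$, and let $X_{t+1}$ have parents $X_t$, $A_t$ and a hidden $L_t$. A sensor $M_t$ has parents $L_t$ and an observed calibration variable $N_t$. For $t<T$ the core is $\{X_t,M_t,N_t\}$, and Corollary~\ref{cor:core} gives $\kappa_t=8$. Both $M_t$ and $N_t$ are indispensable, although neither is an ancestor of a reward. No procedure that only collects ancestors of rewards would find them.

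\appendix

\section{Limitations}
We assume a known graph and finite alphabets. The lower bounds concern exact, deterministic encoders, and they use the freedom to choose action costs. Generic dynamics have unrelated tables at different times, so we claim no lower bound when the tables are tied across time; the constructed state remains valid there. As in \citet{xu}, the Markov property refers to actions that are fixed in advance or chosen from the state, and it need not hold for data logged by a better informed policy. An encoder may consult the whole history, so $\kappa_t$ counts the states of the MDP and not the memory needed to compute them. Finally, a persistent hidden process can make the core as large as the history. In that case our theorem says that exact compression is impossible.

\section{Technical Details in Section~\ref{sec:main}}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:criterion}}
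We begin with a property of boundaries:
\begin{equation}\label{eq:boundary}
\text{for }B\in\B_t,\text{ the law of $B$ given $(h,a)$ depends on $h$ only through }h_{\partial_tB}.
\end{equation}
Indeed, $A_t$ has a directed path to $B$, and this path avoids $H_t$. So in $\M(B\cup H_t)$, the first node of $H_t$ on any path from $B\cup\{A_t\}$ belongs to $\partial_tB$. By \eqref{eq:global}, $(B,A_t)\ind H_t\mid\partial_tB$, which gives \eqref{eq:boundary}.

Each step $u$ has two \emph{terms}: the function $r_u$ on the set $\{R_u\}$, and a function $\psi_u$ on the set $K_u$. Writing $\phi_B$ for the term on $B$, we define backward in time
\begin{equation}\label{eq:q}
q_t(h_{K_t},a)=c_t(a)+\sum_{B\in\B_t}\EE[\phi_B(B)\mid h,a],\qquad\psi_t=\max_aq_t(\cdot,a).
\end{equation}
By \eqref{eq:boundary}, the right side depends on $h$ only through $h_{K_t}$. We use three lemmas, proved in Sections~\ref{app:decomp}--\ref{app:reveal}.

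\begin{lemma}[Decomposition]\label{lem:decomp}
In every model, $Q_t^*(h,a)=q_t(h_{K_t},a)+e_t(h)$ for some function $e_t$.
\end{lemma}

For a nonempty event $E\subseteq\Omega_{\V}$, let $C(E)$ be the set of nodes whose value is constant on $E$.

\begin{lemma}[Independence given an event]\label{lem:event}
Let $E\subseteq\Omega_\V$ be nonempty and let $I,J\subseteq\V$. Under either of the following hypotheses, $C(E)$ separates $I$ from $J$ in $\M(I\cup J)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $I$ and $J$ are independent given $E$ under every strictly positive law that factorizes over $\mathcal G$.
\item $I\cup J$ contains every action, and $I$ and $J$ are independent given $E$ under $\PP$ for some generic $\theta$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Optimal actions reveal the core]\label{lem:reveal}
Let $\theta$ be generic.
\begin{enumerate}[label=(\roman*),leftmargin=*]
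\item For every $t$ and all distinct $x,x'\in\Omega_{K_t}$, there are payoffs for which $q_t(x,\cdot)$ and $q_t(x',\cdot)$ have unique and different maximizers.
\item If $|\Omega_{A_t}|\ge|\Omega_{K_t}|$ for all $t$, there is a nonempty open set of payoffs, each of which has this property for all $t,x,x'$ at once.
\end{enumerate}
\end{lemma}

\textbf{Sufficiency \;} Assume (c) and fix a model. Separation and \eqref{eq:global} give \eqref{eq:markov} for $Z=S$, so $S$ is Markovian. By Lemma~\ref{lem:decomp}, the optimal actions are a function of $K_t\subseteq S_t$. This proves (a), and (a) implies (b).

\textbf{Necessity \;} Assume (b). If $v\in K_t\setminus S_t$, take two histories that differ only at $v$. They have the same state. By Lemmas~\ref{lem:decomp} and~\ref{lem:reveal}(i), some payoffs give them different optimal actions, a contradiction. Next, let $E=\{S_t=s\}$ for any $s$, so that $C(E)=S_t$. By \eqref{eq:markov}, $I_t(S)$ and $J_t(S)$ are independent given $E$. Lemma~\ref{lem:event}(ii) gives separation.

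\textbf{The Induced MDP \;} Assume (c) and that each untracked $R_u$ is a child of $A_u$. Write $I_t=I_t(S)$. We first note that $\EE[r_t(R_t)\mid I_t,A_t]$ is a function of $(S_t,A_t)$. For a tracked reward this follows from the Markov property. For an untracked reward we have $\{R_t\}\in\B_t$, and it follows from \eqref{eq:boundary} and core inclusion.

We show by backward induction that $\bar V_t(S_t)=\EE[V^*_t(H_t)\mid I_t]$. Both sides are zero at time $T+1$. Using in turn $A_t\ind H_t$, the induction hypothesis with $I_t\cup\{A_t\}\subseteq I_{t+1}$, and the Markov property with the preceding note,
\begin{align*}
\EE[Q_t^*(H_t,a)\mid I_t]&=c_t(a)+\EE[r_t(R_t)+V^*_{t+1}(H_{t+1})\mid I_t,A_t=a]\\
&=c_t(a)+\EE[r_t(R_t)+\bar V_{t+1}(S_{t+1})\mid I_t,A_t=a]=\bar Q_t(S_t,a).
\end{align*}
By Lemma~\ref{lem:decomp}, $\bar Q_t(S_t,a)=q_t(K_t,a)+\EE[e_t(H_t)\mid I_t]$. Maximizing over $a$ completes the induction, and the same identity shows that $\bar Q_t-Q^*_t$ does not depend on $a$. \qed

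\subsection{Proof of Theorem~\ref{thm:minimum}}
In this proof $I_t=I_t(K)$ and $J_t=J_t(K)$. Note that $I_t\subseteq I_{t+1}$ and $J_{t+1}\subseteq J_t$.

\textbf{Part 1 \;} A \emph{$t$-labeling} is a map $\lambda$ from the nodes of $\M_K$ to $\{-1,0,1\}$ such that
\begin{itemize}[leftmargin=*]
\item adjacent nodes have labels differing by at most $1$;
\item $\lambda\le0$ on $I_t$ and $\lambda\ge0$ on $J_t$;
\item every zero of $\lambda$ lies in $H_t$.
\end{itemize}
Its weight is that of its zero set. The zero set is a $t$-cut, and line 4 of the algorithm turns a minimum $t$-cut into a $t$-labeling of the same weight. So $t$-cuts and $t$-labelings have the same minimum weight.

Every node $v$ of $\M_K$ that does not precede $A_t$ has label $1$ in every $t$-labeling. To see this, take a directed path from $v$ to $I_t\cup J_t$. It avoids $H_t$, so it contains no zero and its labels are all equal. Since $I_t\subseteq H_t$, it ends in $J_t$, and the common label is $1$.

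Now let $\lambda$ be a $t$-labeling and $\lambda'$ a $(t+1)$-labeling. We claim that $\max(\lambda,\lambda')$ is a $t$-labeling and $\min(\lambda,\lambda')$ is a $(t+1)$-labeling. The first requirement is preserved by maxima and minima. The second follows from the two inclusions above. A zero of either new map is a zero of $\lambda$ or of $\lambda'$, so it lies in $H_{t+1}$. At a zero of the maximum we also have $\lambda\le0$. That node therefore precedes $A_t$ and lies in $H_t$. This proves the claim.

At each node, the two new labels are the two old labels in some order. The sum of the two weights is therefore unchanged. If $\lambda$ and $\lambda'$ both have minimum weight, it follows that both new labelings do too. By backward induction, the algorithm produces minimum-weight labelings with
\[
\lambda_0\ge\lambda_1\ge\dots\ge\lambda_T .
\]

Each $S^*_t$ is a $t$-cut, so it contains $K_t$. It also lies in the ancestral set on which $\M_K$ is defined. Hence $\M_{S^*}=\M_K$. By monotonicity, $\lambda_t\le0$ on $S^*_u$ for $u\le t$, and $\lambda_t\ge0$ on $S^*_u$ for $u\ge t$. Thus $\lambda_t\le0$ on $I_t(S^*)$ and $\lambda_t\ge0$ on $J_t(S^*)$, and every path between these sets meets $S^*_t$. By Theorem~\ref{thm:criterion}, $S^*$ is valid in every model.

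Let $S$ be any selection valid in every model. By core inclusion, $I_t\subseteq I_t(S)$, $J_t\subseteq J_t(S)$, and $\M_K$ is a subgraph of $\M_S$. By separation, $S_t$ is then a $t$-cut, so $w(S_t^*)\le w(S_t)$. For logarithmic weights, $w(C)=\log|\Omega_C|$ and hence $|\Omega_{S_t^*}|=\kappa_t$.

\textbf{Parts 2 and 3 \;} For part 3, use the open set of Lemma~\ref{lem:reveal}(ii). In either part, Lemmas~\ref{lem:decomp} and~\ref{lem:reveal} show that two histories with different values of $K_u$ have different optimal actions, under payoffs for which $Z$ is valid. So $K_u$ is a function of $Z_u$ for every $u$.

Fix $t$ and a value $z$ of $Z_t$, and let $E=\{Z_t=z\}$. The vector $I_t$ is a function of $(Z_{\le t},A_{<t},Y_{<t})$, and $J_t$ is a function of $(Z_{\ge t},A_{\ge t},Y_{\ge t})$. By \eqref{eq:markov}, they are independent given $E$. By Lemma~\ref{lem:event}(ii), $C(E)$ separates them in $\M_K$. Moreover $C(E)\subseteq H_t$, because $E$ places no restriction on the other nodes. So $C(E)$ is a $t$-cut fixed by $z$. The number of histories mapped to $z$ is therefore at most
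\[
\frac{|\Omega_{H_t}|}{|\Omega_{C(E)}|}\le\frac{|\Omega_{H_t}|}{\kappa_t}.
\]
Summing over $z$ shows that $Z_t$ has at least $\kappa_t$ values. All of them have positive probability, since $\theta$ is strictly positive. \qed

\subsection{Proof of Corollary~\ref{cor:core}}
The hypothesis says that $K_{t+1}\in\B_t$. By \eqref{eq:boundary}, $K$ is Markovian, and by Lemma~\ref{lem:decomp} it preserves optimality. Theorem~\ref{thm:criterion} now shows that $K_t$ is a $t$-cut. It is contained in every $t$-cut, so $S_t^*=K_t$. The preceding proof shows that each encoder in question determines $K_t$.

Under the further assumptions, $\B_t$ consists of $\{R_t\}$ and, if $t<T$, of $K_{t+1}$. The set $H_t$ contains all its ancestors. Hence $\partial_tB$ consists of $B\cap H_t$ and the parents in $H_t$ of the nodes of $\An(B)\setminus H_t$. So $K_t$ is the union of three sets: the parents of $R_t$ other than $A_t$; the set $K_{t+1}\cap H_t$; and the parents in $H_t$ of the nodes of $K_{t+1}\cap\V_{t+1}$ and of their ancestors within $\V_{t+1}$. This is the recursion of \citet{xu}. \qed

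\subsection{Proof of Lemma~\ref{lem:decomp}}\label{app:decomp}
Let $\Phi_t$ be the sum of the terms of steps $u\ge t$ whose sets have $\ell<t$. Since $K_t\subseteq H_t$, the term $\psi_t$ is one of them. Put $\Phi_t'=\Phi_t-\psi_t$. Since $\ell(\{R_t\})\le t$,
\[
r_t+\Phi_{t+1}=\sum_{B\in\B_t}\phi_B+\Phi'_t .
\]
We show by backward induction that $V_t^*(h)=\EE[\Phi_t\mid H_t=h]$. Both sides are zero at time $T+1$. The action $A_t$ has no parents, and it is not an ancestor of $H_t$ or of any set occurring in $\Phi'_t$. It is therefore independent of $(H_t,\Phi'_t)$. The induction hypothesis and $H_t\cup\{A_t\}\subseteq H_{t+1}$ give
\[
Q^*_t(h,a)=c_t(a)+\EE[r_t+\Phi_{t+1}\mid h,a]=q_t(h_{K_t},a)+\EE[\Phi'_t\mid H_t=h].
\]
This is the required form. Maximizing over $a$ completes the induction. \qed

\subsection{Proof of Lemma~\ref{lem:event}}\label{app:event}
In this proof every node has a table, including the actions. For $i\in\Omega_I$ and $j\in\Omega_J$, put
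\[
p_{ij}=\sum_{x\in E:\ x_I=i,\ x_J=j}\ \prod_{v\in\V}\theta_v(x_v\mid x_{\mathbf{pa}(v)}).
\]
This is a polynomial in the free coordinates with integer coefficients. It has total degree at most one in the coordinates of each single table. Independence given $E$ means that all $2\times2$ minors of the matrix $p$ vanish.

Under (ii), these minors vanish for uniform actions at a generic $\theta$, and hence for uniform actions at every $\theta$. Each action lies in $I$ or in $J$, so changing its law only rescales rows or columns of $p$. Thus (ii) implies (i). Under (i), the minors vanish on an open set, so they vanish as polynomials.

\textbf{Step 1: Splitting the Nodes \;} The matrix $p$ is nonzero, so it has rank one over the field of rational functions. Divide a nonzero column by the greatest common divisor of its entries, and call the result $\alpha$. Column $j$ equals $\beta_j\alpha$ for a rational function $\beta_j$. In lowest terms, the denominator of $\beta_j$ divides every $\alpha_i$, so it is constant. Hence
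\[
p_{ij}=\alpha_i\beta_j\qquad\text{with polynomials }\alpha_i,\beta_j .
\]
No table occurs both in some $\alpha_i$ and in some $\beta_j$, since $p_{ij}$ would then have degree at least two in it. We can therefore partition $\V$ into two \emph{sides} $\V'$ and $\V''$, so that $\alpha$ involves only the tables of $\V'$ and $\beta$ only those of $\V''$.

\textbf{Step 2: An Exchange Property \;} The factorization is a polynomial identity, so it also holds at deterministic tables. Let $f$ and $g$ be choices of deterministic tables for $\V'$ and $\V''$, and let $x(f,g)$ be the configuration they produce. If $x(f,g)\notin E$, then $\alpha(f)\beta(g)^\top=0$. If $x=x(f,g)\in E$, this matrix has a single nonzero entry, at $(x_I,x_J)$. In that case $\alpha(f)$ has support $\{x_I\}$ and $\beta(g)$ has support $\{x_J\}$. We obtain a rectangle property, as in communication complexity \citep{kn}:
\begin{equation}\label{eq:exchange}
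\begin{gathered}
\text{if }x=x(f,g)\in E\text{ and }y=x(f',g')\in E,\\
\text{then }z=x(f',g)\in E,\quad z_I=y_I,\quad z_J=x_J .
\end{gathered}
\end{equation}
Write $C=C(E)$. Apply \eqref{eq:exchange} to constant tables producing arbitrary $x,y\in E$. Then $z=(y_{\V'},x_{\V''})$, so $x$ and $y$ agree on $I\cap\V''$ and on $J\cap\V'$. Hence
\begin{equation}\label{eq:sides}
I\setminus C\subseteq\V',\qquad J\setminus C\subseteq\V''.
\end{equation}

\textbf{Step 3: Edges Between the Sides \;} Call an edge $v_0\to v_1$ \emph{bad} if $v_0\notin C$, $v_1\in\An(I\cup J)$, and its ends are on different sides. Suppose a bad edge exists, and choose one with $v_1$ as late as possible in a topological order. By symmetry, assume $v_0\in\V'$ and $v_1\in\V''$. Take a directed path $v_1\to\dots\to v_n\in I\cup J$, and let $v_1,\dots,v_k$ be its longest initial segment in $\V''$.

Choose $x,y\in E$ with $x_{v_0}\neq y_{v_0}$. Let $f$ be the constant tables $x_{\V'}$, and let $(f',g')$ be the constant tables $y$. Define $g$ as follows. For $1\le i\le k$, the node $v_i$ takes the value $x_{v_i}$ if $v_{i-1}$ has the value $x_{v_{i-1}}$, and takes some other value otherwise. Every other $v\in\V''$ takes the constant value $x_v$.

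Then $x(f,g)=x$. By \eqref{eq:exchange}, $z=x(f',g)$ lies in $E$ and satisfies $z_J=x_J$. But $z_{v_0}=y_{v_0}\ne x_{v_0}$, and the difference propagates to give $z_{v_k}\ne x_{v_k}$. So $v_k\notin C$ and $v_k\notin J$. As $v_k\in\V''\setminus C$, \eqref{eq:sides} also gives $v_k\notin I$. Hence $k<n$, and $v_k\to v_{k+1}$ is a later bad edge. This contradiction shows that no edge is bad.

Consequently, for each $v\in\An(I\cup J)$, all members of its family outside $C$ are on the same side as $v$. A path in $\M(I\cup J)$ that avoids $C$ therefore stays on one side. By \eqref{eq:sides}, it cannot join $I$ to $J$. \qed

\subsection{Proof of Lemma~\ref{lem:reveal}}\label{app:reveal}
Fix $t$ and $B\in\B_t$, and split $B$ into $O=B\cap H_t$ and $N=B\setminus H_t$. No node of $B$ is hidden, so $N$ consists of chance nodes later than $A_t$ and possibly $A_t$ itself. Moreover $A_t\in\An(N)$ and $\partial_tB=O\cup\partial_tN$. Let $\varepsilon(1)=1$, $\varepsilon(0)=-1$, and $\varepsilon=0$ at all other values. For $f:\Omega_B\to\mathbb R$, define
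\[
\Delta f(h)=\EE[f\mid h,1]-\EE[f\mid h,0],\qquad
\chi f(h)=\sum_{y\in\Omega_N}f(h_O,y)\prod_{v\in N}\varepsilon(y_v).
\]
Both depend only on $h_{\partial_tB}$, so we also view them as functions on $\Omega_{K_t}$. Both parts of the lemma use the following fact.

\begin{lemma}[Equal contrasts]\label{lem:contrast}
Suppose $\Delta f(h)=\Delta f(h')$ under all dynamics. Then $\chi f(h)=\chi f(h')$. If this common value is nonzero, then $h$ and $h'$ agree on $\partial_tN$.
\end{lemma}

\begin{proof}
Let $U=\An(H_t)$ and $D=\An(N)\setminus U$, and let $F$ be the set of nodes of $U$ with a child in $D$. Then $N\subseteq D$, and $A_t$ is the only action in $D$. Every node of $D$ has a directed path to $N$ within $D$. Since $U\cup D$ contains all its ancestors,
\begin{equation}\label{eq:delta}
\Delta f(h)=\sum_{x_U}\PP(x_U\mid h)\sum_{x_D}\varepsilon(x_{A_t})\,f(h_O,x_N)\prod_{v\in D\setminus\{A_t\}}\theta_v(x_v\mid x_{\mathbf{pa}(v)}).
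\end{equation}
The factor $\PP(x_U\mid h)$ involves only the tables of $U$. So \eqref{eq:delta} is linear in each table of $D\setminus\{A_t\}$. The assumed equality therefore extends by continuity to deterministic tables at these nodes, and by linearity to differences of deterministic tables.

Fix $p\in F$ and $\xi\in\Omega_p$. Define signals $s_p=\one[x_p=\xi]$ and $s_v=\one[x_v=1]$ for $v\in D\setminus N$. For a chance node $v\in D$, let $\gamma_v$ be the product of the signals of its parents in $(D\setminus N)\cup\{p\}$, an empty product being $1$. If $v\notin N$, give it the deterministic table $x_v=\gamma_v$. If $v\in N$, give it the signed table
\[
\gamma_v\,\varepsilon(x_v)=\one[x_v=\gamma_v]-\one[x_v=0].
\]
Call $p$ a source, and call $A_t$ a source too if $A_t\notin N$. If all sources have signal $1$, then every $\gamma_v$ equals $1$. If some source has signal $0$, the zero propagates along a directed path through $D$ to the first node $v$ of $N$ on that path, and $\gamma_v=0$. So the product of $\gamma_v$ over the chance nodes of $N$ equals the product of the source signals. Since $\sum_a\varepsilon(a)\one[a=1]=1$, the inner sum in \eqref{eq:delta} equals $s_p\,\chi f(h)$, whether or not $A_t\in N$. Hence, under all dynamics,
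\[
\chi f(h)\,\PP(p=\xi\mid h)=\chi f(h')\,\PP(p=\xi\mid h').
\]
The same construction with no node $p$ gives $\chi f(h)=\chi f(h')$.

Suppose this value is nonzero. Then each $p\in F$ has the same law given $h$ as given $h'$. These conditional laws do not involve the laws of the actions, because every action in $U$ lies in $H_t$. So Lemma~\ref{lem:event}(i) applies with $I=\{p\}$, $J=H_t$ and $E=\{H_t\in\{h,h'\}\}$. Here $C(E)$ is the subset of $H_t$ on which $h$ and $h'$ agree. It meets every path from $p$ to $H_t$ in $\M(\{p\}\cup H_t)=\M(H_t)$, so it contains $\partial_t\{p\}$.

It remains to show that $\partial_tN\subseteq\bigcup_{p\in F}\partial_t\{p\}$. Take a path in $\M(N\cup H_t)$ witnessing $v\in\partial_tN$. It starts outside $U$, so it has a last edge that is not an edge of $\M(H_t)$. That edge lies in the family of a node of $D$. Its end $p$ nearer to $v$ lies in $U$, so $p\in F$. The remainder of the path witnesses $v\in\partial_t\{p\}$.
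\end{proof}

Now fix the generic $\theta$. Say that the term $r_u$ \emph{owns} the payoff $r_u$, and that the term $\psi_u$ owns $c_u$ and everything owned by the terms in $\B_u$. By \eqref{eq:q}, each term depends only on the payoffs it owns. Each term lies in at most one bucket, so distinct terms of $\B_t$ own disjoint sets of payoffs, and none owns $c_t$. The functions $\phi_B$ for $B\in\B_t$, and $c_t$, can therefore be varied independently.

\textbf{Part (i) \;} Let
\[
g_t=q_t(\cdot,1)-q_t(\cdot,0)=c_t(1)-c_t(0)+\sum_{B\in\B_t}\Delta\phi_B .
\]
Let $\mathcal L_t$ be the span of the indicators of the level sets of $g_t$, taken over all payoffs. Call $E\subseteq\Omega_B$ a \emph{direction} of the term on $B$ if there is a function $\phi^0$ such that, for all sufficiently small $\eta>0$, some payoffs make the term equal to $\phi^0+\eta\one_E$. We prove two statements by backward induction on $t$:
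\begin{enumerate}[label=(\Alph*),leftmargin=*]
\item $\mathcal L_t$ contains every function on $\Omega_{K_t}$;
\item the indicators of the directions of $\psi_t$ span all functions on $\Omega_{K_t}$.
\end{enumerate}
For a reward term, every set is a direction, so the analogue of (B) is immediate.

\emph{(A) at time $t$ implies (B) at time $t$.} Take any payoffs, the resulting $g_t$, and a number $\tau$ that is not a value of $g_t$. Lower $c_t(1)$ by $\tau$, and lower $c_t(a)$ for $a\notin\{0,1\}$ until those actions are never optimal. Raising $c_t(1)$ by a small $\eta$ now adds $\eta\one[g_t>\tau]$ to $\psi_t$. So $\{g_t>\tau\}$ is a direction. The indicator of a level set of $g_t$ is a difference of two such indicators.

\emph{(B) at later times implies (A) at time $t$.} If $\B_t$ is empty, then $K_t=\emptyset$ and (A) is trivial. Otherwise fix $x^*\in\Omega_{K_t}$. For each $B\in\B_t$, with its own $O$ and $N$, define the linear map
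\[
\Psi_Bf(x)=\chi f(x)\cdot\one[x\text{ agrees with }x^*\text{ on }\partial_tN].
\]
Choose a direction $E_B$ for each $B$. There is a function $g^0$ such that, for all vectors $(\eta_B)$ in a small open box, some payoffs give
\[
g_t=g^0+\sum_{B\in\B_t}\eta_B\,\Delta\one_{E_B}.
\]
Choose $(\eta_B)$ outside finitely many hyperplanes, so that $g_t(x)=g_t(x')$ forces $\Delta\one_{E_B}(x)=\Delta\one_{E_B}(x')$ for every $B$. Each of the latter equalities is a rational equation in $\theta$ with rational coefficients. By genericity it holds under all dynamics. Lemma~\ref{lem:contrast} then gives $\Psi_B\one_{E_B}(x)=\Psi_B\one_{E_B}(x')$.

So $\prod_B\Psi_B\one_{E_B}$ is constant on the level sets of this $g_t$, and it belongs to $\mathcal L_t$. This holds for every choice of directions. By multilinearity and (B), $\prod_B\Psi_Bf_B\in\mathcal L_t$ for arbitrary functions $f_B$. Let $f_B$ be the indicator of the point that equals $x^*$ on $O$ and $1$ on all of $N$. Then $\Psi_Bf_B(x)=\one[x\text{ agrees with }x^*\text{ on }\partial_tB]$, and the product is $\one[x=x^*]$. As $x^*$ was arbitrary, (A) follows.

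By (A), for distinct $x,x'$ some payoffs give $g_t(x)\ne g_t(x')$. Shift $c_t(1)$ so that these two numbers have strictly opposite signs, and make all actions other than $0$ and $1$ suboptimal. This proves (i).

\textbf{Part (ii) \;} Call step $u$ \emph{injective} if each $q_u(x,\cdot)$ has a unique maximizer and these maximizers are distinct for distinct $x$. We show by backward induction that each term ranges over a set with nonempty interior, as the payoffs it owns range over the choices that make step $u$ injective for every $c_u$ it owns. This is clear for reward terms. Consider $\psi_t$, assuming the claim for the terms in $\B_t$.

Fix a set $\mathcal A$ of $|\Omega_{K_t}|$ values of $A_t$, and put $b(x,a)=\sum_{B\in\B_t}\EE[\phi_B\mid x,a]$ for $x\in\Omega_{K_t}$. For distinct bijections $\sigma,\sigma':\Omega_{K_t}\to\mathcal A$, the difference
\begin{equation}\label{eq:assign}
\sum_{y\in\Omega_{K_t}}\bigl(b(y,\sigma(y))-b(y,\sigma'(y))\bigr)
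\end{equation}
is a linear functional of $(\phi_B)$. We claim that it is nonzero.

Choose $x\neq x'$ with $\sigma(x)=\sigma'(x')$, and relabel the values of $A_t$ so that this action is $1$. The points $x$ and $x'$ differ on $\partial_tB$ for some $B\in\B_t$. Let $f$ be the indicator of the point of $\Omega_B$ that equals $x$ on $O$ and $1$ on all of $N$. Evaluate \eqref{eq:assign} at $\phi_B=f$, with all other terms zero. If the result is zero at $\theta$, then by genericity it is zero under all dynamics. Given any dynamics $\theta'$, modify them so that every child of $A_t$ treats each action other than $1$ as the action $0$. The function $f$ also treats those actions alike. Under the modified dynamics, \eqref{eq:assign} equals the value of $\Delta f(x)-\Delta f(x')$ under $\theta'$. So $\Delta f(x)=\Delta f(x')$ under all dynamics. By Lemma~\ref{lem:contrast}, $\chi f(x')=\chi f(x)=1$, which forces $x'_O=x_O$, and $x$ and $x'$ agree on $\partial_tN$. They then agree on $\partial_tB$, a contradiction. This proves the claim.

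By the induction hypothesis, we can choose $(\phi_B)$ outside the finitely many kernels of these functionals while keeping the required later steps injective. Then a unique bijection $\sigma$ maximizes $\sum_xb(x,\sigma(x))$.

We now choose $c_t$ as prices supporting this assignment, in the manner of \citet{shapley}. In the complete directed graph on $\Omega_{K_t}$, give the arc from $x$ to $x'\ne x$ the length $b(x,\sigma(x))-b(x,\sigma(x'))-\delta$. For $\delta=0$, every simple cycle has positive length, because $\sigma$ is the unique maximizer. This remains true for some $\delta>0$. The shortest distances $d$ from a fixed vertex then satisfy
\[
b(x,\sigma(x'))+d(x')\le b(x,\sigma(x))+d(x)-\delta\qquad(x'\ne x).
\]
Set $c_t(\sigma(x))=d(x)$, and make $c_t$ very negative outside $\mathcal A$. Then $\sigma(x)$ is the unique maximizer of $q_t(x,\cdot)$, and it remains so under small changes of $c_t$. Since $\sigma$ is injective and
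\[
\psi_t(x)=b(x,\sigma(x))+c_t(\sigma(x)),
\]
these changes move $\psi_t$ through an open set of functions. This completes the induction.

Every payoff is owned by exactly one term that lies in no bucket. Applying the result to these terms gives payoffs for which all steps are injective. Injectivity is a finite set of strict inequalities between continuous functions of the payoffs, so it holds on an open set. \qed

\end{document}
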